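# Near-Optimal Adaptation on a Single Trajectory for Every Library of Linear Models

Claude

*Autonomous unpublished manuscript*

***Abstract*— An agent with $M$ candidate models and one trajectory must learn which model is true without taking an action that is ruinous in any of them. Zhang, Qu and Nakahira obtain fast adaptation by assuming that every action is informative and none is very costly. We drop both assumptions for linear environments and compete with the best adaptive controller for the given library. The models may be time-varying, unstable and partially observed, each with its own quadratic cost. Sensor and actuator disturbances are adversarial, with a known energy bound. Whenever any causal controller meets the cost specifications, we compute in polynomial time one that meets them within $1+\eta$ under disturbances smaller by a factor $O(M^5/\eta^2)$. For regulation problems, this approximates optimal dual control within $O(M^5)$, independently of the horizon, the dimensions and the system matrices. A polynomial loss is necessary, since approximation within $M^{1-\nu}$ is NP-hard for every $\nu>0$.**

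## I. INTRODUCTION

A vehicle modelled under several loads, or a network modelled under several faults, often has to operate before anyone knows which model applies. Each input must then serve the task and also reveal the model. An input that is informative under one candidate may be ruinous under another. Balancing the two roles optimally is Feldbaum's dual control problem [2].

Zhang, Qu and Nakahira [1] show that adaptation among $M$ known Markov decision processes (MDPs) is fast when these roles do not conflict. Their Assumption 4 makes every state-action pair informative about every wrong model, and their Assumption 3 bounds the damage of any single action. Exponential weighting of a prediction error then has regret $O(\sqrt{H\log M})$ over horizon $H$.

Without such assumptions, some libraries are easy and others are hopeless. The natural benchmark is therefore the best adaptive controller for the library at hand. That controller is nonlinear even for linear models, and it is described by a dynamic program over accumulated data [3]. We ask whether an efficient method can approach it on *every* library. We answer this for linear models with worst-case disturbances, a setting different from the stochastic MDPs of [1].

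### A. Contribution

- We give a polynomial-time algorithm whose loss against the best causal controller depends only on $M$ and the requested accuracy (Theorem 1 and Corollary 1). It needs no separation, excitation, stability or recoverability assumption. To our knowledge, this is the first such guarantee for dual control.
- We show that, up to this loss, optimal adaptation has a simple form: one probing plan, linear feedback, and at most $M-1$ switches driven by prediction error.
- We show that the loss must be polynomial in $M$ unless P = NP. If disturbances can excite the plant in ways that the controller cannot imitate, even a factor $2^M$ is NP-hard (Theorem 2).

### B. Related Work

**Minimax adaptive control** is the closest line of work [3], [4]. Rantzer [3] gives matrix inequalities that certify a gain for a finite set of linear systems, and notes that his solution procedure need not find the smallest gain. Exact solutions are known for special classes, including single-input and scalar problems [5], [6]. These results give no approximation ratio for general libraries.

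**Switching control** selects among precomputed controllers using observed errors [7], [8]. Our prediction error is the disturbance estimate used in [4], [8]. The bounds of [9] grow exponentially with the number of destabilizing candidates. Sun and Jadbabaie [10] shorten identification by evaluating several models on the same data. Section VII-A shows that switching among linear controllers can be arbitrarily far from optimal, even for $M=2$.

**Active model discrimination** designs inputs that separate candidate models [11]. Branching plans are used in dual predictive control [12] and in the bilinear programs of [13]. We add a polynomial-time choice of the branching structure and a comparison with all controllers. Our iteration resembles the fixed-point computations used for multiple-environment MDPs [14].

The proof uses Prim's spanning tree algorithm, the Arveson–Parrott distance formula [15], [16], and Bang's sign argument [17]. Lemma 2 adapts the classical observation that nonlinear control does not improve the induced gain of one known linear plant [18].

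## II. PROBLEM FORMULATION

At each time $h\in\{0,\dots,H\}$, the agent measures $y_h$ and then commands $u_h$. Their dimensions may depend on $h$. We collect them in
$$z=(y_0,u_0,\dots,y_H,u_H)\in\mathbb R^N,$$
and write $z^{\mathrm y},z^{\mathrm u}$ for the output and input parts of any signal.

The library is $\mathcal M=\{1,\dots,M\}$. Model $m$ has a set of physical trajectories and a cost,
$$\mathcal G_m=\{g: g^{\mathrm y}=P_mg^{\mathrm u}+f_m\},\qquad J_m(g)=\|C_mg-r_m\|.$$
Here $P_m$ is strictly block lower triangular, so outputs depend only on earlier inputs. This covers time-varying linear systems of any order, with initial conditions in $f_m$ and tracking targets in $r_m$.

A *controller* $\pi$ is any sequence of maps $u_h=\pi_h(y_0,\dots,y_h)$. A signal *obeys* $\pi$ at time $h$ if it satisfies this equation. The closed loop with model $m$ and disturbance $w\in\mathbb R^N$ is
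$$z=g+w,\qquad g\in\mathcal G_m,\qquad z\text{ obeys }\pi. \tag{1}$$
Thus $w^{\mathrm y}$ is the sensor error and $w^{\mathrm u}$ is the actuator error. Forward recursion gives a unique solution $g=g_m^\pi(w)$.

The agent knows the library but not the true model $m^*$. We call $\pi$ *$(\delta,\gamma)$-feasible* if
$$J_m(g_m^\pi(w))\le\gamma\qquad\text{for all } m\in\mathcal M \text{ and all } \|w\|\le\delta .$$
By rescaling signals and costs, any positive pair of levels can be taken to be $(1,1)$.

## III. NOTATION

Norms are Euclidean or induced Euclidean norms. The map $E_h$ sets all coordinates after time $h$ to zero, and $E_{-1}=0$. We write $\mathcal G_m^0=\{g:g^{\mathrm y}=P_mg^{\mathrm u}\}$, and $\bar g_m\in\mathcal G_m$ is the trajectory with zero input. The map $\Pi_h^m$ is the orthogonal projection onto the orthogonal complement of $E_h\mathcal G_m^0$ inside $E_h\mathbb R^N$.

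The recursion that solves (1) gives the following fact.

**(C)** Suppose $z$ obeys $\pi$ before time $h$ and $E_h(z-w)\in E_h\mathcal G_m$. Then $z$ agrees with $g_m^\pi(w)+w$ through $y_h$. If $z$ also obeys $\pi$ at time $h$, they agree through $u_h$.

Running times count real arithmetic operations. Standard matrix factorizations, including the singular value decomposition, are treated as polynomial-cost primitives.

## IV. ALGORITHM DESIGN

Which experiments are safe depends on what the agent will learn in time to recover from them. What it can learn depends on which experiments are safe. We resolve this circle by first assuming that the agent learns everything immediately, and then withdrawing one claim at a time.

Fix $\eta\in(0,1]$ and set
$$c=\sqrt{8M},\quad \rho=\frac\eta4,\quad \alpha=\frac{\eta}{32M^{3/2}},\quad \theta=\frac\alpha M,\quad \delta=\frac{\rho\theta}{24M^{5/2}}=\frac{\eta^2}{3072M^5}.$$

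**Definition 1:** The *prediction error* of model $m$ at time $h$ is
$$\epsilon_h^m(z)=\operatorname{dist}(E_hz,E_h\mathcal G_m)=\|\Pi_h^m(z-\bar g_m)\|.$$

This is the size of the smallest disturbance that explains the data. It is nondecreasing in $h$ and does not depend on $u_h$.

**Definition 2:** A *schedule* $\mathcal T$ is a sequence of equivalence relations $\sim_h$ on $\mathcal M$ such that $a\sim_h b$ implies $a\sim_{h-1}b$. All models are equivalent at time $-1$. The *leader* of $m$ at time $h$ is the smallest index in its class. The schedule is *finer* than $\mathcal T'$ if $a\sim_hb$ always implies $a\sim'_hb$.

A schedule says which models the agent is allowed to confuse at each time.

**Definition 3:** A *plan* for $\mathcal T$ is a family $x=(g_m,\omega_m)_{m\in\mathcal M}$, with $g_m\in\mathcal G_m$ and $\omega_m\in\mathbb R^N$, whose *references* $\zeta_m=g_m+\omega_m$ satisfy
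$$E_h\zeta_a=E_h\zeta_b\qquad\text{whenever }a\sim_hb. \tag{2}$$
It is *safe* if $\varphi(x)\le1$, where
$$\varphi(x)=\max_m\max\{J_m(g_m),\ \|\omega_m\|/\alpha\}.$$

A plan remains a plan for any finer schedule. The plans for $\mathcal T$ form an affine space, whose direction space $\mathcal V$ is obtained by replacing $\mathcal G_m$ with $\mathcal G_m^0$. On $\mathcal V$ we use
$$\|v\|_*^2=\sum_m\left(\|C_mg_m\|^2+\alpha^{-2}\|\omega_m\|^2\right),$$
which is a Euclidean norm by Assumption 2 below. The function $\varphi$ is convex and 1-Lipschitz in this norm. For $s\in\mathbb R^N$, let $\mathbf 1s\in\mathcal V$ have every component equal to $(0,s)$. Then $\|\mathbf 1s\|_*=\sqrt M\|s\|/\alpha$.

**Definition 4:** A *feedback* for $\mathcal T$ consists of a linear controller $K_a$ and a linear map $\Phi_a:\mathbb R^N\to\mathcal V$ for each model $a$. Let $T_aw$ be the physical trajectory of the plant $\mathcal G_a^0$ under $K_a$ and disturbance $w$. We require
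$$\text{component $a$ of }\Phi_aw\text{ is }(T_aw,0),\qquad \|\Phi_aw\|_*\le c\|w\|. \tag{3}$$

In words, every response of $K_a$ must have a cheap continuation in each model that may still be confused with $a$. Algorithm 1 uses that continuation when it switches.

---
**Algorithm 1** Online control, given a schedule, a feedback and a plan $x$

For $h=0,\dots,H$:

1. Observe $y_h$ and choose $m_h\in\arg\min_m\epsilon_h^m(z)$.
2. Let $a_h$ be the leader of $m_h$ at time $h$.
3. If $h\ge1$ and $a_h\ne a_{h-1}$, put $a=a_{h-1}$ and $e=\Pi_{h-1}^a(z-\zeta_a)$. Update $x\leftarrow x+\Phi_ae+\mathbf 1e$.
4. Using the current plan, choose $u_h$ so that $z-\zeta_{a_h}$ obeys $K_{a_h}$ at time $h$.
---

Let $\pi_m$ be this algorithm with $m_h$ frozen at $m$. Let $G_m(x,w)$ be the physical trajectory of model $m$ under $\pi_m$, with initial plan $x$. Lemma 3 shows that
$$G_m(x,w)=g_m+L_m(w-\omega_m) \tag{4}$$
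for a linear map $L_m$ that does not depend on $x$.

Call an ordered pair $(a,b)$ *split* if $a\not\sim_Hb$. Let $h=h_{ab}$ be the first time at which $a\not\sim_hb$. For a base plan $x$ and a *probe* $v\in\mathcal V$, define
$$F_{ab}(v)=\Pi_h^b\big(G_a(x+v,0)-\bar g_b\big),\qquad \kappa_{ab}=\|\Pi_h^bL_a\|.$$
The map $F_{ab}$ is affine. Let $\sigma_{ab}$ be the norm of its linear part on $(\mathcal V,\|\cdot\|_*)$. The pair *passes* if
$$\|F_{ab}(v)\|>(2+\kappa_{ab})\delta. \tag{5}$$

---
**Algorithm 2** Offline synthesis

1. Start with the schedule whose classes are singletons at every $h\ge0$.
2. Search for a plan $x$ with $\varphi(x)\le1+\rho$ (Appendix E) and for a feedback (Appendix B). If either search fails, report *infeasible*.
3. Compute the probe $v$ of Lemma 4.
4. If neither order of some split pair $(a,b)$ passes, merge the classes of $a$ and $b$ at time $h_{ab}$ and go to line 2.
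5. Return Algorithm 1 with the current schedule, the current feedback and the plan $x+v$.
---

## V. PERFORMANCE GUARANTEE

The first assumption records how disturbances act.

**Assumption 1:** Disturbances enter at the sensors and actuators, as in (1), and a bound on their norm is known.

The second holds whenever the applied input carries a positive definite penalty, however small.

**Assumption 2:** Each $C_m$ is injective on $\mathcal G_m^0$.

**Theorem 1:** Under Assumptions 1 and 2, Algorithm 2 stops in time polynomial in $M$, $N$, $H$ and $1/\eta$. If it reports *infeasible*, no controller is $(1,1)$-feasible. Otherwise, it returns a controller that is
$$\left(\frac{\eta^2}{3072M^5},\ 1+\eta\right)\text{-feasible}.$$
Under these disturbances, the controller changes leader at most $M-1$ times.

In a *regulation* problem, $f_m=0$ and $r_m=0$ for every $m$. Its optimal gain is
$$\Gamma^*=\inf_\pi\ \max_m\ \sup_{\|w\|\le1}J_m(g_m^\pi(w)).$$
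Here the disturbance bound need not be reduced.

**Corollary 1:** For a regulation problem, $O(\log(2+\max_m\|P_m\|))$ runs of Algorithm 2 produce a number $\Gamma$ and a $(1,\Gamma)$-feasible controller with
$$\Gamma^*\le\Gamma\le12288\,M^5\,\Gamma^*.$$

Neither the polynomial loss nor the restriction on disturbances can be removed.

**Theorem 2:** The following hold for regulation problems with $H=1$.

(a) Under Assumptions 1 and 2, approximating $\Gamma^*$ within $M^{1-\nu}$ is NP-hard for every $\nu>0$.

(b) If disturbances may also enter through an input that the controller cannot drive, approximation within $2^M$ is NP-hard.

*Constraints.* Theorem 1 also handles model-dependent quadratic constraints, a direction raised in [1]. To impose $J'_m\le1$, list model $m$ again with cost $((1-\eta)J_m'^2+\eta J_m^2)^{1/2}$, where $\eta<1$. Feasibility is preserved, and the returned controller satisfies $J'_m\le(1+\eta)/\sqrt{1-\eta}$. The number $M$ then counts all copies.

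*Process noise.* Consider state feedback with $y_0=d_0$, $y_{h+1}=A_{m,h}y_h+B_{m,h}u_h+d_{h+1}$, cost $\|z\|$ and $\|d\|\le1$. Write $d=D_mz$, and suppose the singular values of all $D_m$ lie in $[s_-,s_+]$. Then
$$s_-\epsilon_H^m(z)\le\|d\|\le s_+\epsilon_H^m(z).$$
Take $J_m(g)=\|g\|$. The optimal process-noise cost $\Gamma_d\ge1/s_+$ satisfies $\Gamma^*\le s_+\Gamma_d+1$. The controller of Corollary 1, rescaled to disturbance level $1/s_-$, has process-noise cost at most $(\Gamma+1)/s_-$. It is therefore within $O(M^5s_+/s_-)$ of optimal.

## VI. PROOF OUTLINE

The proof has three steps, with full arguments in the Appendix. Lemmas 1, 2 and 5 suppose that some $(1,1)$-feasible controller $\pi$ exists. The algorithm never uses $\pi$.

**Step 1.** We extract plans from $\pi$ by running it on all models together. Small changes in the disturbance keep the observations identical until the models become distinguishable.

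**Lemma 1:** For each model $a$ and each $\|w\|\le1/2$, there are a schedule $\mathcal T^{a,w}$ and a safe plan $x^{a,w}=(g_m,\omega_m)_m$ for it such that:

(i) $g_a=g_a^\pi(w)$ and $\omega_a=0$;

(ii) if $m\not\sim_hb$ in $\mathcal T^{a,w}$, then $\epsilon_h^b(g_m)>\theta$ or $\epsilon_h^m(g_b)>\theta$.

Call a schedule *optimistic* if it is finer than every $\mathcal T^{a,w}$. The initial schedule is optimistic. For an optimistic schedule, all the plans $x^{a,w}$ lie in one affine space.

**Step 2.** We replace the nonlinear reaction of $\pi$ by linear feedback, and show that switching does not compound its gain.

**Lemma 2:** One can decide in polynomial time whether a schedule has a feedback, and construct one if it does. Every optimistic schedule has one.

**Lemma 3:** For any schedule and feedback, (4) holds with $\|C_mL_m\|\le8M$.

Lemma 3 rests on the near-orthogonality of the errors absorbed at different switches. Their effects add instead of multiplying.

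**Step 3.** One small probe tests all pairs at once. If it fails on a pair, none of the plans extracted from $\pi$ separates that pair by more than $\theta$.

**Lemma 4:** One can compute in polynomial time a probe with $\|v\|_*\le\rho$ such that, for every split pair,
$$\|F_{ab}(v)\|\ge\frac{\rho\,\sigma_{ab}}{2M^2}.$$

**Lemma 5:** A merge in Algorithm 2 turns an optimistic schedule into an optimistic schedule.

Thus the algorithm cannot report *infeasible* when $\pi$ exists. When it stops, test (5) ensures that prediction errors reveal everything the schedule requires.

## VII. EXAMPLES

Two libraries establish Theorem 2. Both have $H=1$ and no measurement at time 0.

### A. Probing as graph coloring

Take a graph on $\mathcal M$ with chromatic number $\chi$. Give the two endpoints of each edge $e$ opposite signs $s_{m,e}=\pm1$, and fix $\lambda\ge26M^2$.

The applied inputs are $p=(p_0,\dots,p_M)$ at time 0 and $q=(q_e)_e$ at time 1. Model $m$ has output $(\lambda p_0,p_m)$ at time 1, and
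$$J_m^2=p_m^2+\frac{\|p\|^2}{M}+\frac1M\sum_{e\ni m}(q_e-s_{m,e}\lambda p_0)^2+\frac{\|q\|^2}{\lambda^2M^2}. \tag{6}$$
Adjacent models need opposite responses, so the first input must separate them.

**Proposition 1:** This library satisfies $\chi/4\le\Gamma^*\le13\chi$. If the graph has an edge, every controller with $u_0=0$ has worst-case cost at least $\lambda/(2\sqrt M)$.

Any rule that only switches among linear controllers has $u_0=0$. For a single edge, its cost grows without bound in $\lambda$, while $\Gamma^*\le26$.

### B. A disturbance that cannot be imitated

Take positive integers $t_1,\dots,t_n$. A disturbance $d=(d_0,\dots,d_n)$ enters at time 0 through an input that the controller cannot drive. It shares the unit norm budget with the other disturbances.

Index the linear forms
$$0,\qquad \sum_{i=1}^nt_id_i,\qquad d_i\pm d_0\quad(1\le i\le n)$$
as $\ell_1,\dots,\ell_M$, where $M=2n+2$. Model $m$ outputs $(\lambda d,\lambda\ell_m(d))$ at time 1. The input at time 1 lists the coefficients of a polynomial $q$ of degree at most $n$. The cost is $|q(m)-m^{n+1}\lambda d_0|$. Put $B=3+\sum_it_i$.

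**Proposition 2:** If $\sum_is_it_i=0$ for some signs $s_i=\pm1$, then $\Gamma^*\ge\lambda/(n+2)^{3/2}$. Otherwise, $\Gamma^*\le M^{n+1}(2B^2+2)$.

## VIII. CONCLUSION

For finite libraries of linear models, optimal single-trajectory adaptation can be approximated efficiently, with a loss governed by the number of models. For regulation, the best polynomial-time exponent lies between 1 and 5 unless P = NP. We have not determined it, and our constants are too large for direct practical use. The result also assumes a finite horizon and a known disturbance bound. A comparable ratio for one controller that works at all disturbance levels remains open.

## APPENDIX

### A. Proof of Lemma 1

We add models one at a time to a set $U$. Each receives a disturbance $w_m$, a trajectory $g_m=g_m^\pi(w_m)$ and an observed signal $z_m=g_m+w_m$. Start with $U=\{a\}$ and $w_a=w$. When $m$ joins $U$, define for each $b$ still outside
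$$\tau(m,b)=\max\{h\in\{-1,\dots,H\}:\epsilon_h^b(g_m)\le\theta\}.$$

To add a model, choose $m\in U$ and $b\notin U$ maximizing $h=\tau(m,b)$. Pick $g'\in\mathcal G_b$ with $\|E_h(g_m-g')\|\le\theta$. Set
$$w_b=w_m+E_h(g_m-g')$$
and record the edge $\{m,b\}$. Since $E_h(z_m-w_b)=E_hg'$, fact (C) gives $E_hz_b=E_hz_m$.

The recorded edges form a spanning tree. Declare two models equivalent at time $h$ if every edge on the path between them has weight $\tau\ge h$. This defines a schedule.

Put $\omega_m=w_m-w$. The references are $z_m-w$, so (2) holds. Moreover,
$$\|\omega_m\|\le(M-1)\theta\le\alpha\le1/2.$$
Hence $\|w_m\|\le1$ and $J_m(g_m)\le1$. The plan is safe and satisfies (i).

Each unordered pair has received one weight $\tau$, computed from its earlier member. Our construction is a run of Prim's algorithm on these weights, so the tree has maximum total weight. If $m\not\sim_hb$, their path contains an edge of weight less than $h$. The pair $\{m,b\}$ must then also have weight less than $h$, since otherwise an exchange would increase the total. This proves (ii). □

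### B. Proof of Lemma 2

We use the finite-dimensional Arveson–Parrott formula [15], [16]. Let $A$ be a linear map between Euclidean spaces. Let $(\mathcal X_h)$ and $(\mathcal Y_h)$ be finite decreasing chains of subspaces of its domain and codomain. Then
$$\min_{X:\ X\mathcal X_h\subseteq\mathcal Y_h\ \forall h}\|A-X\|=\max_h\ \max_{w\in\mathcal X_h,\ \|w\|\le1}\operatorname{dist}(Aw,\mathcal Y_h). \tag{7}$$
A minimizer is obtained by one explicit matrix completion per index [19].

Fix $a$. For an input sequence $p$, let $\Lambda p$ be the least-norm element of $\mathcal V$ with $\omega_a=0$ and $g_a^{\mathrm u}=p$. Such elements exist: take $g_b=0$ and $\omega_b=g_a$ for $b\ne a$. The map $\Lambda$ is linear and is computed by least squares.

Linear controllers are exactly the laws $u=Q(y-P_au)$ with $Q$ block lower triangular. For the plant $\mathcal G_a^0$,
$$y-P_au=Rw,\qquad\text{where } Rw:=w^{\mathrm y}-P_aw^{\mathrm u}.$$
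The applied input is $QRw-w^{\mathrm u}$. The best choice in (3) is therefore $\Phi_aw=\Lambda(QRw-w^{\mathrm u})$.

Set $Aw=\Lambda w^{\mathrm u}$. For $h=-1,\dots,H$, define
$$\mathcal X_h=\{w:Rw\text{ vanishes through time }h\},\qquad \mathcal Y_h=\{\Lambda p:p\text{ vanishes through time }h\}.$$
The maps allowed in (7) are exactly the maps $\Lambda QR$. Indeed, each $\Lambda QR$ is allowed by causality. Conversely, an allowed $X$ vanishes on $\mathcal X_H=\ker R$. Thus $Xw=X(Rw,0)$, where $(Rw,0)$ has zero input part. For an output coordinate vector $e$ at time $h$, we have $(e,0)\in\mathcal X_{h-1}$. Hence $X(e,0)=\Lambda p$ for some $p$ vanishing before $h$, and we set $Qe=p$.

Formula (7) therefore computes the smallest possible $\|\Phi_a\|$ and a controller attaining it. This proves the first claim.

Now let the schedule be optimistic, and take $w\in\mathcal X_h$ with $\|w\|=1/2$. Since $E_hw\in E_h\mathcal G_a^0$, fact (C) shows that $\pi$ issues the same commands through time $h$ under $w$ and $-w$. The applied inputs thus differ by $p-2w^{\mathrm u}$, where $p$ vanishes through time $h$.

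The difference $x^{a,w}-x^{a,-w}$ belongs to $\mathcal V$. Its component $a$ has this input and has $\omega_a=0$. Both plans are safe, so the difference has norm at most $\sqrt{8M}=c$. Consequently $\|\Lambda(p-2w^{\mathrm u})\|_*\le c$, and
$$\operatorname{dist}(Aw,\mathcal Y_h)\le c/2=c\|w\|.$$
Formula (7) now gives (3). □

### C. Proof of Lemma 3

We first show that models in one class are close. Let $s\in E_h\mathcal G_b^0$. Applying (C) to the zero signal gives
$$E_hT_b(-s)=s. \tag{8}$$
If $a\sim_hb$, the references of $a$ and $b$ in $\Phi_b(-s)$ agree through time $h$. By (3), that of $a$ is within $c\alpha\|s\|$ of $\mathcal G_a^0$. Therefore
$$\|\Pi_h^as\|\le c\alpha\|s\|\qquad\text{for } s\in E_h\mathcal G_b^0,\ a\sim_hb. \tag{9}$$

Fix $m$. Its leader is nondecreasing in time. It takes values $b_1,\dots,b_n$, with $n\le M$, on consecutive intervals ending at $h_1<\dots<h_n=H$. For the analysis, perform one extra update after time $H$. Let $e_k$ be the vector used in the update after interval $k$.

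*After update $k$, the current reference of $m$ agrees with $z$ through time $h_k$.* We prove this by induction. During interval $k$, the references of $m$ and $b_k$ agree through $h_k$. The tracking error $\Delta=z-\zeta_{b_k}$ vanishes before the interval, so it obeys $K_{b_k}$ through $h_k$. Also,
$$E_{h_k}(\Delta-e_k)\in E_{h_k}\mathcal G_{b_k}^0. \tag{10}$$
By (C), $\Delta$ agrees through $h_k$ with $T_{b_k}e_k+e_k$. This is exactly what the update adds to the reference of $b_k$. The claim follows from (2).

From now on, $g_m,\omega_m,\zeta_m$ refer to the initial plan. All updates are linear in the past of $z-\zeta_m$. Thus $z-\zeta_m$ obeys a linear controller independent of $x$. With $w'=w-\omega_m$, we have
$$z-\zeta_m=(G_m(x,w)-g_m)+w',$$
and the first term lies in $\mathcal G_m^0$. This is a linear closed loop driven by $w'$, which proves (4).

Let $(\hat g_k,\hat\omega_k)$ be component $m$ of $\Phi_{b_k}e_k$. The claim for $k=n$ gives
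$$L_mw'+w'=\sum_{k\le n}(\hat g_k+\hat\omega_k+e_k).$$
Define $e_{n+1}=\sum_{k\le n}\hat g_k-L_mw'\in\mathcal G_m^0$ and $b_{n+1}=m$. Then
$$w'=\sum_{k\le n+1}e_k+\sum_{k\le n}\hat\omega_k. \tag{11}$$

For $j<k\le n+1$, we have $E_{h_j}e_k\in E_{h_j}\mathcal G_{b_k}^0$. For $k\le n$, this follows from (10), since $\Delta$ vanishes before interval $k$. Moreover, $b_k\sim_{h_j}m\sim_{h_j}b_j$, and $e_j$ lies in the range of $\Pi_{h_j}^{b_j}$. Hence (9) gives
$$|\langle e_j,e_k\rangle|\le c\alpha\|e_j\|\|e_k\|.$$

Put $S^2=\sum_{k\le n+1}\|e_k\|^2$. We have $Mc\alpha\le1/4$ and $\|\hat\omega_k\|\le c\alpha\|e_k\|$. Thus (11) yields
$$\|w'\|\ge\sqrt{1-Mc\alpha}\,S-c\alpha\sqrt M\,S\ge S/2.$$

Finally, (3) gives $\|C_m\hat g_k\|\le c\|e_k\|$. Together, (3) and (8) give $\|C_me_{n+1}\|\le c\|e_{n+1}\|$. Therefore
$$\|C_mL_mw'\|\le c\sum_{k\le n+1}\|e_k\|\le c\sqrt{2M}\,S\le8M\|w'\|.\qquad\square$$

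### D. Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* We use Bang's argument [17]. Index the split pairs with $\sigma_{ab}>0$ by $j$. There are at most $M^2$ of them. A leading pair of singular vectors gives a unit vector $v_j\in\mathcal V$ and a number $\mu_j$ such that
$$\|F_j(v)\|\ge\sigma_j\,|\langle v_j,v\rangle_*+\mu_j|\qquad\text{for all }v.$$
Discard the indices with $|\mu_j|\ge2\rho$, since every probe of norm at most $\rho$ works for them.

Put $t=\rho/M^2$. For signs $\xi_j=\pm1$, define
$$v=t\sum_j\xi_jv_j,\qquad \Psi=\|v\|_*^2+2t\sum_j\xi_j\mu_j.$$
Then $\|v\|_*\le\rho$ and $-4\rho^2\le\Psi\le5\rho^2$. Flipping $\xi_j$ changes $\Psi$ by
$$4t\big(t-\xi_j(\langle v_j,v\rangle_*+\mu_j)\big).$$
While some index has $|\langle v_j,v\rangle_*+\mu_j|<t/2$, flip its sign. Each flip raises $\Psi$ by more than $2t^2$. After at most $5M^4$ flips, we have the required probe. □

*Proof of Lemma 5.* Suppose $a$ and $b$ are merged at $h=h_{ab}$. They are already equivalent at time $h-1$, so the result is a schedule. By transitivity, it suffices to show that $a\sim_hb$ in every schedule of Lemma 1.

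Suppose this fails for one of them, and let $x'=(g'_m,\omega'_m)_m$ be its safe plan. After possibly exchanging $a$ and $b$, Lemma 1(ii) gives $\epsilon_h^b(g'_a)>\theta$.

By optimism, $v'=x'-\mathbf 1\omega'_a-x$ belongs to $\mathcal V$. Component $a$ of $x+v'$ is $(g'_a,0)$. Hence (4) gives $\|F_{ab}(v')\|>\theta$.

The plan $x+v'$ has costs at most 1 and has $\|\omega_m\|\le2\alpha$ for all $m$. Also $\varphi(x+v)\le1+2\rho\le3/2$. Thus
$$\|v'-v\|_*^2\le M\big((5/2)^2+(7/2)^2\big)\le25M.$$

Write $F=\|F_{ab}(v)\|$. Lemma 4 gives $\sigma_{ab}\le2M^2F/\rho$, so
$$\theta<F+5\sqrt M\,\sigma_{ab}\le\frac{11M^{5/2}F}{\rho}. \tag{12}$$
By (4), the linear part of $F_{ab}$ sends $\mathbf 1s$ to $-\Pi_h^bL_as$. Therefore
$$\kappa_{ab}\le\frac{\sqrt M\,\sigma_{ab}}\alpha\le\frac{2M^{5/2}F}{\rho\theta}. \tag{13}$$
Combining (12) and (13),
$$2+\kappa_{ab}<\frac{24M^{5/2}F}{\rho\theta}=\frac F\delta.$$
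The pair passes, which contradicts the merge. □

### E. Proofs of Theorem 1 and Corollary 1

*The search for a plan.* Let $x_1$ minimize $\sum_m(J_m(g_m)^2+\alpha^{-2}\|\omega_m\|^2)$ over all plans. The objective at any plan $x$ exceeds its minimum by $\|x-x_1\|_*^2$. Every safe plan is therefore within $\sqrt{2M}$ of $x_1$.

Since $\varphi$ is convex and 1-Lipschitz, $\lceil2M/\rho^2\rceil$ steps of the standard subgradient method from $x_1$ find a plan with $\varphi\le1+\rho$ whenever a safe plan exists. This is the search in line 2.

*Running time.* Each merge lowers the total number of classes, summed over time, by one. There are at most $(M-1)(H+1)$ merges. Since $\dim\mathcal V\le2MN$, each round takes polynomial time by the preceding paragraph and Lemmas 2 and 4.

*Correctness of an infeasibility report.* Suppose a $(1,1)$-feasible controller exists. By Lemma 5, every schedule visited is optimistic. It has a safe plan by Lemma 1 and a feedback by Lemma 2. Neither search fails.

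*Correctness of a returned controller.* Let $\bar x=x+v$ be the returned plan, and let the disturbance have norm at most $\delta$. Then $\epsilon_h^{m^*}(z)\le\delta$ for all $h$. We show by induction that
$$\epsilon_h^m(z)\le\delta\quad\Longrightarrow\quad m\sim_hm^*. \tag{14}$$

Suppose (14) holds before time $h$ and fails for $m$ at time $h$. The earlier commands are those of $\pi_{m^*}$. Monotonicity of the prediction error gives $m\sim_{h-1}m^*$. Thus $h$ is their split time, and $\pi_m$ and $\pi_{m^*}$ agree before $h$.

Name these two models $(a,b)$ in an order that passes (5). Both have prediction error at most $\delta$. Put $\tilde w=\Pi_h^a(z-\bar g_a)$, so $\|\tilde w\|\le\delta$. By (C) and (4), the signal $z$ agrees through $y_h$ with
$$G_a(\bar x,0)+L_a\tilde w+\tilde w.$$
Hence
$$\epsilon_h^b(z)\ge\|F_{ab}(v)\|-\kappa_{ab}\delta-\delta>\delta,$$
a contradiction. This proves (14).

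Algorithm 1 therefore acts as $\pi_{m^*}$ and changes leader at most $M-1$ times. Since $\varphi(\bar x)\le1+2\rho\le3/2$ and $\delta\le\alpha/2$, Lemma 3 bounds its cost by
$$1+2\rho+8M\left(\delta+\tfrac32\alpha\right)\le1+\frac\eta2+16M\alpha\le1+\eta.\qquad\square$$

*Proof of Corollary 1.* In a regulation problem, if $\pi$ is $(\delta,\gamma)$-feasible, then $t\pi(\cdot/t)$ is $(t\delta,t\gamma)$-feasible for every $t>0$. Define
$$\gamma_0=\max_m\max\{\|C_mg\|:g\in\mathcal G_m^0,\ \|g\|=1\}.$$
Disturbances $\pm g\in\mathcal G_m^0$ produce identical observations and physical trajectories that differ by $2g$. Hence $\Gamma^*\ge\gamma_0$. The zero controller has cost at most $\gamma_0(1+\max_m\|P_m\|)$.

Run Algorithm 2 with $\eta=1$ and costs $J_m/\gamma$, for $\gamma=\gamma_0,2\gamma_0,4\gamma_0,\dots$. The first success occurs within the stated number of runs and has $\gamma\le2\Gamma^*$. After rescaling, its controller is $(1,\Gamma)$-feasible with $\Gamma=6144M^5\gamma$. □

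### F. Proofs of Propositions 1 and 2 and Theorem 2

*Proof of Proposition 1.* Fix a proper coloring with colors $1,\dots,\chi$. At time 0, command zero on coordinate 0 and three times the color of $m$ on coordinate $m$. The second measured output has total error at most $\sqrt2<3/2$, so it reveals the true color.

For each edge $e$ with an endpoint $b$ of that color, command $s_{b,e}$ times the first measured output. Command zero on the other edges. The square roots of the four terms in (6) are at most $3\chi+1$, $3\chi+1$, $2$ and $3$. Thus $\Gamma^*\le13\chi$.

Conversely, let a controller have worst-case cost $V$ and first command $\hat p$. The first term of (6) gives $V\ge1$ and $|\hat p_m|\le V$ for all $m\in\mathcal M$.

Suppose an edge $e=\{a,b\}$ has $|\hat p_a-\hat p_b|\le1$. Use actuator error of size $1/2$ to make $|p_0|\ge1/2$. In either model, use sensor error at most $1/2$ to move the second output to $(\hat p_a+\hat p_b)/2$. The observations then coincide, while the targets for $q_e$ are opposite. Hence $V\ge\lambda/(2\sqrt M)\ge13M$. This also proves the statement about $u_0=0$.

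If no such edge exists, $m\mapsto\lfloor\hat p_m\rfloor$ is a proper coloring with at most $2V+2\le4V$ colors. In both cases, $V\ge\chi/4$. □

*Proof of Proposition 2.* Given balancing signs, take $d=(1,s_1,\dots,s_n)/\sqrt{n+1}$ and no other disturbance. Then $n+2$ forms vanish. Their models produce the same observation and receive the same $q$.

The divided difference of $m\mapsto m^{n+1}\lambda d_0-q(m)$ on these $n+2$ indices equals $\lambda d_0$. Its denominators are nonzero integers. Some cost is therefore at least $\lambda d_0/(n+2)$, which gives the lower bound.

Now suppose there are no balancing signs. Write the measurement as $(Y,Y')$ and set
$$U=\{m:|\ell_m(Y)-Y'|\le B\}.$$
This set contains $m^*$. If $|U|\le n+1$, command a polynomial that interpolates $m^{n+1}Y_0$ on $U$. Otherwise command zero.

In the latter case, we claim that $|Y_0|\le2B^2$. If $U$ contains both forms $d_i\pm d_0$ for some $i$, then $|Y_0|\le B$. If not, it contains the zero form, the sum form, and one form $d_i-s_id_0$ for each $i$. All of them have absolute value at most $2B$ at $Y$. Since $\sum_is_it_i$ is a nonzero integer,
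$$|Y_0|\le\Big|\sum_is_it_i\Big|\,|Y_0|\le2B\Big(1+\sum_it_i\Big)\le2B^2.$$
Sensor and actuator errors each add at most $M^{n+1}$ to the cost. This gives the upper bound. □

*Proof of Theorem 2.* For every $\nu>0$, it is NP-hard to approximate the chromatic number of an $M$-vertex graph within $M^{1-\nu}$ [20]. Proposition 1 loses only a constant factor, which proves (a).

Deciding whether balancing signs exist is the NP-complete Partition problem. In Proposition 2, a value of $\lambda$ with polynomially many bits makes the ratio of the two bounds exceed $2\cdot4^M$. The inputs used in its upper bound are at most exponential in the instance size. An input penalty with polynomially many bits therefore makes the cost strictly convex in the inputs while at most doubling that bound. This proves (b). □
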